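\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title{Globally solving the Tikhonov regularized total least squares problem with an optimal number of trust region subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tikhonov regularized total least squares reduces to minimizing a nonconvex function of one variable, each value of which costs one trust region subproblem (TRS). The branch-and-bound algorithm of Xia, Wang and Yang finds a global $\epsilon$-approximation solution with $O(1/\epsilon)$ subproblems, and with $O(1/\sqrt\epsilon)$ if the hard case of (TRS) never occurs. We keep their underestimation and branch at the geometric mean. Then $O(1/\sqrt\epsilon)$ subproblems suffice for every instance, and the dependence on the bound for the norm of the solution drops from polynomial to polylogarithmic. For all but finitely many values of the regularization parameter $\rho$, the count is $O(\log(1/\epsilon))$. The same holds on average over $\rho\in[\rho_0,2\rho_0]$, with a dimension-free constant. Moreover, $O(\epsilon^{-1/2}\log(1/\epsilon))$ subproblems in total solve the problem for all these $\rho$ simultaneously. A lower bound shows that, among algorithms that see the data through (TRS), the worst-case and average counts have the optimal order in $\epsilon$, and the simultaneous count is optimal up to the logarithm.
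\end{abstract}

\section{Introduction}
When both $A\in\R^{m\times n}$ and $b\in\R^m$ are noisy, total least squares \cite{GV} looks for the smallest correction of the data that makes $Ax\approx b$ consistent. For ill-conditioned data one adds a Tikhonov penalty and solves
\[
\min_{\Delta A,\Delta b,x}\left\{\|\Delta A\|_{\rm F}^2+\|\Delta b\|^2+\rho\|Lx\|^2:~(A+\Delta A)x=b+\Delta b\right\},
\]
where $\rho>0$ and $L\in\R^{k\times n}$ has full row rank. Put
\[
g(x):=1+\|x\|^2,\qquad r(x):=\frac{\|Ax-b\|^2}{g(x)},\qquad h(x):=\|Lx\|^2 .
\]
Minimizing over the corrections leaves the nonconvex problem \cite{BB}
\[
({\rm P})\qquad v(\rho):=\min_{x\in\R^n}\ \left\{f_\rho(x):=r(x)+\rho h(x)\right\}.
\]
We call $x$ a global $\epsilon$-approximation solution, or say that it is $\epsilon$-optimal, if $f_\rho(x)\le v(\rho)+\epsilon$. Since $0\le v(\rho)\le f_\rho(0)=\|b\|^2$, we always take $0<\epsilon\le\|b\|^2$.

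Let the columns of $F$ be an orthonormal basis of the null space of $L$. Our only standing hypothesis is the attainment condition used in \cite{BB,XWY}:
\begin{equation}\label{as}
k=n\quad\text{or}\quad l_2:=\lambda_{\min}\left([AF~b]^T[AF~b]\right)<l_1:=\lambda_{\min}\left(F^TA^TAF\right).
\end{equation}
Attainment without (\ref{as}) is studied in \cite{NN}.

Beck and Ben-Tal \cite{BB} wrote (P) as
\[
({\rm PM})\qquad \min_{\alpha\ge1}\left\{\G(\alpha):=\min_{g(x)=\alpha}\ \frac{\|Ax-b\|^2}{\alpha}+\rho h(x)\right\}.
\]
The inner problem is a trust region subproblem (TRS) with an equality constraint. Their bisection method is global when $\G$ is unimodal, as it is for $L=I$; see also \cite{YXWP} for that case. For general $L$, Xia, Wang and Yang \cite{XWY} found an underestimation of $\G$ and built on it a global branch-and-bound method, Algorithm BTD. It searches an interval $[\amin,\amax]$ and solves one (TRS) per iteration. For $A^Tb\ne0$, their main result \cite[Theorem 9]{XWY} gives the iteration bounds
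\begin{equation}\label{old}
\left\lceil\frac{4U\amax^2(\amax-\amin)}{\amin^2\,\epsilon}\right\rceil
\qquad\text{and}\qquad
\left\lceil\frac{2\widetilde U\sqrt{\amax}\,(\amax-\amin)}{\amin\sqrt\epsilon}\right\rceil .
\end{equation}
Here $U$ bounds the multiplier $\lambda(\alpha)$ of (TRS), and $\widetilde U$ bounds the derivative of $\alpha\lambda(\alpha)$. The second bound requires that no (TRS) with $\alpha>1$ be in the hard case, where the linear term is orthogonal to the lowest eigenspace of the Hessian. For $A^Tb=0$ only $O(1/\epsilon)$ is obtained. We know of no better published bounds on the number of subproblems. Algebraic methods for quadratic programs with a fixed number of constraints \cite{Bi} run in time polynomial in the input size and $\log(1/\epsilon)$, but they do not give a dimension-free count of this kind.

In this paper we change only the branching point of Algorithm BTD and prove the following counts. We write $\Lambda:=1+\log\amax$ and $\kappa:=\amax(\|A\|^2+\|b\|^2+\rho\|L\|^2)$. When $\rho$ ranges over an interval, $v$ and $\kappa$ are taken at its right end.
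\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Task & Number of (TRS)\\ \hline
any one $\rho$, hard case allowed & $O\big(\sqrt\Lambda\,(\sqrt{v/\epsilon}+\log(2\kappa/\epsilon))\big)$\\
one $\rho$ outside a finite set & $O(\log(1/\epsilon))$\\
one $\rho$, on average over $[\rho_0,2\rho_0]$ & $O\big(\sqrt\Lambda\,\log(2\kappa/\epsilon)\big)$\\
all $\rho\in[\rho_0,2\rho_0]$ simultaneously & $O\big(\sqrt\Lambda\,(1+\sqrt{v/\epsilon})\log(2\kappa/\epsilon)\big)$\\ \hline
\end{tabular}
\end{center}
The hidden constants are absolute, except in the second row, where the constant depends on the instance. The first row removes from (\ref{old}) the extra assumption, the quantity $\widetilde U$ and all powers of $\amax$. The last row concerns the situation in which $\rho$ is still to be chosen, for instance by the L-curve method as in \cite{XWY}. We also determine the transition between the first and third rows. For bounded data and $\amax$, and for $\rho$ uniform on an interval of small relative length $\sigma$, the optimal expected count is of order $\sigma^{-1/2}\log(1+\sqrt{\sigma/\epsilon})$.

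Several of our tools have predecessors. Counting subdivisions by levels of near-optimality, and proving lower bounds with hidden dips, are standard in Lipschitz optimization; see \cite{BCG} and its references. Writing a number of cells as an integral is the continuous amortization of \cite{Bu}. Averaging over a small perturbation is smoothed analysis \cite{ST,CC}, and generic quadratic growth under linear perturbations is known for semialgebraic problems \cite{DIL}. Our outer loop over $\rho$ is the classical sandwich scheme \cite{ES,Ro}, and it is known that $O(1/\sqrt\epsilon)$ solutions cover a concavely parameterized path \cite{GMLS}. Two further ingredients are needed here. Since $\G$ need not be smooth, we require a count that uses no curvature bound (Proposition \ref{count}). Since $\rho$ multiplies $h$ while the algorithm branches on $g$, we also require a link between the two (Lemma \ref{order}).

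Section 2 recalls (TRS) and Algorithm BTD. Section 3 bounds the spread of the approximately optimal solutions. Section 4 contains the algorithms and the main theorems, Section 5 the lower bound, and Section 6 the conclusions.

Unmarked norms are Euclidean or spectral, and logarithms are natural. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Further, $[t]_+:=\max\{t,0\}$, $|J|$ is the length of an interval $J$, and $\osc$ denotes the supremum minus the infimum. As in the iteration bounds of \cite{XWY}, each (TRS) is solved exactly.

\section{The BTD algorithm}
We collect the known facts in the form needed later.

\begin{thm}[\cite{BB}]\label{attain}
Under (\ref{as}), the minimum in {\rm(P)} is attained for every $\rho>0$. If $k<n$, then $v(\rho)\le l_2$.
\end{thm}

We call $\amax$ \emph{valid} for $\rho$ if every global minimizer $y$ of $f_\rho$ has $g(y)\le\amax$. Closed forms are given in \cite{BB,XWY}, and the following one would also do. The component of $y$ orthogonal to the null space of $L$ has norm at most $R:=\|b\|/\sqrt{\rho\lambda_{\min}(LL^T)}$. If $k<n$, the norm $t$ of the other component satisfies
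\[
\sqrt{l_1}\,t-\|A\|R-\|b\|\le\|Ay-b\|\le\sqrt{l_2}\,(1+R+t),
\]
which bounds $t$. This bound on $g(y)$ does not increase with $\rho$, so a single $\amax$ is valid for all $\rho\ge\rho_0$. From now on $\amax$ is any number valid for all $\rho$ under consideration.

Let $Q_\alpha:=A^TA/\alpha+\rho L^TL$. A \emph{KKT pair} at $\alpha\ge1$ is a solution $(x,\lambda)$ of
\begin{equation}\label{kkt}
(Q_\alpha-\lambda I)x=A^Tb/\alpha,\qquad g(x)=\alpha,\qquad Q_\alpha-\lambda I\succeq0 .
\end{equation}

\begin{thm}[\cite{Ga,MS}]\label{trs}
For $\alpha>1$, a vector $x$ attains $\G(\alpha)$ if and only if it belongs to a KKT pair at $\alpha$.
\end{thm}

Solving (TRS) at $\alpha$ means computing $\G(\alpha)$ and a KKT pair $(x(\alpha),\lambda(\alpha))$. The value $\alpha=1$ will be used only when $A^Tb=0$, with the pair $(0,\lambda_{\min}(Q_1))$. We put
\[
s(\alpha):=\G(\alpha)-\alpha\lambda(\alpha),\qquad \amin:=1+\|A^Tb\|^2/\kappa^2 .
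\]

\begin{lem}\label{basic}
{\rm(a)} For every KKT pair at $\alpha$ and every $x\in\R^n$,
\begin{equation}\label{cut}
f_\rho(x)-\G(\alpha)\ge\Big(1-\frac{\alpha}{g(x)}\Big)\big(\rho h(x)-s(\alpha)\big).
\end{equation}
{\rm(b)} If $y$ is a global minimizer of $f_\rho$, then $g(y)\in[\amin,\amax]$ and
\begin{equation}\label{cuty}
g(x)\big(r(x)-r(y)\big)+\rho g(y)\big(h(x)-h(y)\big)\ge0\qquad\text{for all }x\in\R^n .
\end{equation}
{\rm(c)} On $[\amin,\amax]$ we have $0\le\G\le\kappa$ and $-\kappa\le s\le2\kappa$.
\end{lem}
\begin{proof}
(a) By (\ref{kkt}), the Lagrangian is convex and is minimized at $x(\alpha)$. Thus
\[
\|Ax-b\|^2/\alpha+\rho h(x)-\lambda(\alpha)(g(x)-\alpha)\ge\G(\alpha).
\]
Substitute $\|Ax-b\|^2=g(x)(f_\rho(x)-\rho h(x))$ and multiply by $\alpha/g(x)$ to get (\ref{cut}).

(b) Let $\alpha=g(y)$. The equation $\nabla f_\rho(y)=0$ reads
\begin{equation}\label{stat}
\big(A^TA+\rho\alpha L^TL-r(y)I\big)y=A^Tb .
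\end{equation}
Since $r(y)\le\|b\|^2$, this matrix has norm at most $\kappa$. Hence $\alpha\ge\amin$.

We claim that $(y,r(y)/\alpha)$ is a KKT pair. If $y\neq0$, Theorem \ref{trs} supplies a multiplier, and (\ref{stat}) forces it to be $r(y)/\alpha$. If $y=0$, the matrix in (\ref{stat}) is half the Hessian of $f_\rho$ at $0$, so it is positive semidefinite. For this pair $s(\alpha)=\rho h(y)$, and (\ref{cut}) multiplied by $g(x)$ is (\ref{cuty}).

(c) The bound on $\G$ follows from $r\le\|A\|^2+\|b\|^2$. Also $\alpha\lambda(\alpha)\le\alpha\lambda_{\min}(Q_\alpha)\le\kappa$. For $\alpha>1$, multiplying the first equation of (\ref{kkt}) by $x(\alpha)^T$ gives $\alpha\lambda(\alpha)\ge-\|A^Tb\|/\|x(\alpha)\|\ge-\kappa$. For $\alpha=1$ we have $\lambda(1)\ge0$.
\end{proof}

Eigenvalue conditions related to (\ref{cuty}) are used for the quadratically constrained version of total least squares; see \cite{GHO,LV}.

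Let $\alpha_1<\alpha_2$ and $\alpha\in[\alpha_1,\alpha_2]$. Apply (\ref{cut}) at $\alpha_1$ and at $\alpha_2$ to $x=x(\alpha)$, and add with the weights $\alpha_2-\alpha$ and $\alpha-\alpha_1$. The terms in $h(x)$ cancel, which leaves
\begin{equation}\label{under}
\G(\alpha)\ge\underline\G(\alpha):=\frac{(\alpha_2-\alpha)\G(\alpha_1)+(\alpha-\alpha_1)\G(\alpha_2)}{\alpha_2-\alpha_1}
-\frac{s(\alpha_1)-s(\alpha_2)}{\alpha_2-\alpha_1}\cdot\frac{(\alpha-\alpha_1)(\alpha_2-\alpha)}{\alpha}.
\end{equation}
This is the underestimation of \cite[Section 4.1]{XWY} in different notation. It is exact at both endpoints and has the form $c_1\alpha+c_2/\alpha+c_3$. Its minimum $LB[\alpha_1,\alpha_2]$ over the interval is therefore available in closed form. Algorithm BTD selects an interval with the least $LB$ and splits it at the minimizer of $\underline\G$.

\section{Bounds on the norms of approximately optimal solutions}
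For $\delta>0$ let $X(\rho,\delta):=\{x:~f_\rho(x)\le v(\rho)+\delta,~g(x)\le\amax\}$, and define
\[
\eta(\rho,\delta):=\osc_{X(\rho,\delta)}\rho h,\qquad
w(\rho,\delta):=\osc_{X(\rho,\delta)}\log g,\qquad
\Theta(\rho,\delta):=\sqrt{\frac{\eta(\rho,\delta)\,w(\rho,\delta)}{\delta}} .
\]
Section 4 will show that $\Theta(\rho,\delta)$ controls the work done at accuracy $\delta$. From $0\le\rho h\le f_\rho$ we get
\begin{equation}\label{trivial}
\Theta(\rho,\delta)\le\sqrt\Lambda\,\big(1+\sqrt{v(\rho)/\delta}\,\big).
\end{equation}
In this section we show that $\Theta$ is much smaller for most $\rho$. The function $v$ is concave and nondecreasing, being a minimum of nondecreasing affine functions. Thus $t\mapsto f_t(x)-v(t)$ is convex and nonnegative for every $x$.

\subsection{An ordering property}
The usual exchange argument orders the values of $h$ along the regularization path. The next lemma orders the values of $\rho g$ as well.

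\begin{lem}\label{order}
Let $y$ be a global minimizer of $f_t$, and suppose $f_\rho(x)<f_\rho(y)$. If $\rho<t$, then $h(x)>h(y)$ and $\rho g(x)<tg(y)$. If $\rho>t$, both inequalities are reversed.
\end{lem}
\begin{proof}
Subtracting $f_t(x)\ge f_t(y)$ from the hypothesis gives $(t-\rho)(h(x)-h(y))>0$. The hypothesis also says $r(x)-r(y)<-\rho(h(x)-h(y))$. Inserting this in (\ref{cuty}), written for the parameter $t$, gives $(tg(y)-\rho g(x))(h(x)-h(y))>0$.
\end{proof}

\subsection{Bounds over an interval of parameters}
Fix $\rho_0>0$ and $\sigma\in(0,1]$. Let $W:=[\rho_0,(1+\sigma)\rho_0]$, and let $\bar v$ and $\bar\kappa$ be the values of $v$ and $\kappa$ at the right end of $W$.

\begin{lem}\label{cells}
For each $\delta>0$ there are a partition $\rho_0<\rho_1<\dots<\rho_M$ of $W$, intervals $B_i,Z_i$ and numbers $\gamma_i$ $(0\le i<M)$ with
\begin{equation}\label{sums}
\sum_i|B_i|\le3\Lambda,\qquad\sum_i|Z_i|\le\frac{3(\bar v+\delta)}{\rho_0},
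\end{equation}
such that the following holds. If $\rho\in[\rho_i,\rho_{i+1}]$, $d(\rho):=\min\{\rho-\rho_i,\rho_{i+1}-\rho\}$ and $x\in X(\rho,\delta)$, then
\begin{equation}\label{incl}
\log(\rho g(x))\in B_i,\qquad h(x)\in Z_i,\qquad d(\rho)\,|h(x)-\gamma_i|\le3\delta .
\end{equation}
In particular, reading $6\delta/0$ as $+\infty$,
\begin{equation}\label{thetacell}
\Theta(\rho,\delta)^2\le\frac{2\rho_0|B_i|}{\delta}\min\Big\{|Z_i|,\frac{6\delta}{d(\rho)}\Big\}.
\end{equation}
\end{lem}
\begin{proof}
The \emph{gap} of a subinterval of $W$ is the largest amount by which $v$ exceeds its chord there. Given $\rho_i$, let $\rho_{i+1}$ be the first $t\in W$ for which $[\rho_i,t]$ has gap $2\delta$, or the right end of $W$ if there is none. Since $v$ is Lipschitz on $W$, this produces finitely many cells. Every cell has gap at most $2\delta$, with equality except possibly for the last.

Let $\gamma_i$ be the slope of the chord over cell $i$, and let $\rho$ and $x$ be as in the statement. The difference between $f_t(x)$ and this chord is affine in $t$ with slope $h(x)-\gamma_i$. It is nonnegative at both ends of the cell and at most $3\delta$ at $t=\rho$. This proves the third claim in (\ref{incl}).

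For $0\le j<M$ choose a global minimizer $y_j$ of $f_{\rho_j}$, and put $\beta_j:=\rho_jg(y_j)$ and $h_j:=h(y_j)$. Extend these sequences by
\[
\beta_{-1}:=\rho_0,\quad h_{-1}:=(\bar v+\delta)/\rho_0,\qquad \beta_M=\beta_{M+1}:=2\rho_0\amax,\quad h_M=h_{M+1}:=0 .
\]
We claim that
\begin{equation}\label{sand}
\beta_{i-1}\le\rho g(x)\le\beta_{i+2},\qquad h_{i+2}\le h(x)\le h_{i-1}.
\end{equation}
The bounds with index $i+2$ are trivial if $i+2\ge M$. Otherwise cell $i+1$ has gap $2\delta$. The function $\xi(t):=f_t(y_{i+2})-v(t)$ is convex, nonnegative and zero at $\rho_{i+2}$. Hence it is nonincreasing to the left of $\rho_{i+2}$. On cell $i+1$, the excess of $v$ over the chord is at most the excess of $f_t(y_{i+2})$ over the chord. The latter is affine, with end values $\xi(\rho_{i+1})$ and $0$. Therefore $\xi(\rho)\ge\xi(\rho_{i+1})\ge2\delta$. Thus $f_\rho(x)<f_\rho(y_{i+2})$, and Lemma \ref{order} gives both bounds.

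The bounds with index $i-1$ are trivial if $i=0$. Otherwise they follow in the same way from $y_{i-1}$ and the gap of cell $i-1$. This proves (\ref{sand}).

Take $B_i:=[\log\beta_{i-1},\log\beta_{i+2}]$ and $Z_i:=[h_{i+2},h_{i-1}]$. Each sum in (\ref{sums}) telescopes to three differences. All $\beta_j$ lie in $[\rho_0,2\rho_0\amax]$ and all $h_j$ lie in $[0,h_{-1}]$, so (\ref{sums}) follows.
\end{proof}

\begin{cor}\label{average}
For every $\delta>0$, we have $\frac1{|W|}\int_W\Theta(\rho,\delta)\,d\rho\le17\sqrt{\Lambda/\sigma}$.
\end{cor}
\begin{proof}
On cell $i$, (\ref{thetacell}) gives $\Theta\le\sqrt{12\rho_0|B_i|/d(\rho)}$. The integral of this bound over the cell is $\sqrt{96\rho_0|B_i|(\rho_{i+1}-\rho_i)}$. By the Cauchy--Schwarz inequality and (\ref{sums}), the sum over $i$ is at most $\rho_0\sqrt{288\Lambda\sigma}$. Divide by $|W|=\sigma\rho_0$.
\end{proof}

\subsection{A bound for all but finitely many parameters}
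We use two standard facts \cite{vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is $C^1$ outside a finite set, and its derivative is semialgebraic.

\begin{prop}\label{generic}
Given $(A,b,L)$, there is a finite set $\mathcal E$ such that $\sup_{\delta>0}\Theta(\rho,\delta)<\infty$ for every $\rho\in(0,\infty)\setminus\mathcal E$ and every valid $\amax$.
\end{prop}
\begin{proof}
Choose a semialgebraic selection $t\mapsto y_t$ of global minimizers of $f_t$. There is a finite set $\mathcal E$ such that, near each $\rho\notin\mathcal E$, the selection is $C^1$ and the derivative of $h(y_t)$ is either identically zero or nowhere zero. Since $h(y_t)$ is a supergradient of $v$ and is continuous there, $v'(t)=h(y_t)$ near $\rho$. By (\ref{trivial}) it suffices to consider $\delta\to0$.

Suppose first that $v$ is affine on some $[\rho-c,\rho+c]$. For $x\in X(\rho,\delta)$, the function $f_t(x)-v(t)$ is affine and nonnegative on this interval, and at most $\delta$ at its midpoint. Hence $|h(x)-v'(\rho)|\le\delta/c$. So $\eta=O(\delta)$, while $w\le\Lambda$.

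Otherwise $v''(\rho)<0$, and as $t\to\rho$,
\[
f_\rho(y_t)-v(\rho)=v(t)+(\rho-t)v'(t)-v(\rho)=\big(\tfrac12|v''(\rho)|+o(1)\big)(t-\rho)^2 .
\]
For a suitable $c$ and all small $\delta$, this exceeds $\delta$ at $t=\rho\pm c\sqrt\delta$. For $x\in X(\rho,\delta)$, Lemma \ref{order} places $h(x)$ between the values of $h(y_t)$ at these two points. It likewise places $\rho g(x)$ between the values of $tg(y_t)$. Both functions are $C^1$, so $\eta=O(\sqrt\delta)$ and $w=O(\sqrt\delta)$.

In both cases $\eta w=O(\delta)$.
\end{proof}

\section{Branch-and-bound algorithm based on geometric subdivision}
We first state the algorithm and bound its work in terms of $\Theta$. We then derive its complexity for one parameter and for an interval of parameters.

\subsection{The algorithm and its number of subdivisions}
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm GM}
\begin{enumerate}
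\item Input: $A,b,L,\rho$, a tolerance $\epsilon$ and a valid $\amax$.
\item Solve (TRS) at $\amin$ and $\amax$. If these points coincide, go to Step 5. Otherwise set $T:=\{[\amin,\amax]\}$.
\item Let $UB$ be the least value of $\G$ computed so far. Select the leftmost interval $[\alpha_1,\alpha_2]\in T$ with the least $LB$. If $LB[\alpha_1,\alpha_2]\ge UB-\epsilon$, go to Step 5.
\item Solve (TRS) at $\alpha:=\sqrt{\alpha_1\alpha_2}$. Replace $[\alpha_1,\alpha_2]$ in $T$ by $[\alpha_1,\alpha]$ and $[\alpha,\alpha_2]$. Go to Step 3.
\item Output a computed $x(\alpha)$ with the least $\G(\alpha)$.
\end{enumerate}
\end{minipage}}
\end{center}

The intervals in $T$ always cover $[\amin,\amax]$. By Lemma \ref{basic}(b), the selected interval therefore has $LB\le v(\rho)$, and the output is $\epsilon$-optimal. Let $N(\rho,\epsilon)$ be the number of (TRS) solved.

\begin{lem}\label{split}
If Step 4 splits $[\alpha_1,\alpha_2]$ and $\ell:=\log(\alpha_2/\alpha_1)\le1/32$, then
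\[
2\ell\,\big(s(\alpha_1)-s(\alpha_2)\big)\ge\max\{\epsilon,\ \G(\alpha_1)-v(\rho),\ \G(\alpha_2)-v(\rho)\}.
\]
\end{lem}
\begin{proof}
We have $LB\le v(\rho)$ and $LB<\G(\alpha_i)-\epsilon$ for $i=1,2$. So $\underline\G$ has an interior minimizer $\tilde\alpha$. Then $c_1=c_2/\tilde\alpha^2$, and by (\ref{under}),
\[
\underline\G(\alpha)-LB=\frac{c_2(\alpha-\tilde\alpha)^2}{\alpha\tilde\alpha^2},\qquad c_2=\frac{\alpha_1\alpha_2\,(s(\alpha_1)-s(\alpha_2))}{\alpha_2-\alpha_1}>0 .
\]
Hence $\G(\alpha_i)-LB\le c_2(\alpha_2-\alpha_1)^2/\alpha_1^3=e^\ell(e^\ell-1)(s(\alpha_1)-s(\alpha_2))$. Finally, $e^\ell(e^\ell-1)\le2\ell$.
\end{proof}

The function $s$ need not be monotone, so the drops in Lemma \ref{split} cannot simply be added up. In the next proof, most splits are charged to a decrease of $h$. The remaining ones occur where $\G$ is steep, and their number telescopes over all accuracy levels.

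\begin{prop}\label{count}
Let $D:=\{2^j\epsilon:~j=0,1,\dots\}\cap(0,2\kappa]$. Then
\[
N(\rho,\epsilon)\lesssim\log\frac{2\kappa}{\epsilon}+\sum_{\delta\in D}\Theta(\rho,\delta).
\]
\end{prop}
\begin{proof}
We drop the argument $\rho$ from $v,\eta,w,\Theta$ and work with $u=\log\alpha$. Fix a global minimizer $y$ and put
\[
\phi(u):=\G(e^u)-v,\qquad S(u):=s(e^u)-\rho h(y),\qquad H(u):=\rho h(x(e^u))-\rho h(y).
\]
By Lemma \ref{basic}(c), $0\le\phi\le\kappa$ and $|S|\le2\kappa$. The set $\{\phi\le\delta\}$ has diameter at most $w(\delta)$. On this set, both $|H|$ and the oscillation of $H$ are at most $\eta(\delta)$.

For $u<u'$, inequality (\ref{cut}) gives
\[
S(u')-H(u)\le\frac{\phi(u)-\phi(u')}{e^{u'-u}-1},\qquad H(u')-S(u)\le\frac{\phi(u')-\phi(u)}{1-e^{u-u'}} .
\]
Let $t:=\min\{u'-u,1\}$. Both denominators are at least $t/2$, and the two right-hand sides add up to $\phi(u')-\phi(u)$. Therefore
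\begin{align}
S(u')-H(u)&\le2[\phi(u)-\phi(u')]_+/t,\label{I1}\\
H(u')-S(u)&\le2[\phi(u')-\phi(u)]_+/t,\label{I2}\\
S(u')-S(u)&\le|H(u)-H(u')|+|\phi(u)-\phi(u')|.\label{I3}
\end{align}

Consider any finite initial part of the run. The bound below does not depend on this part, so it also proves termination. A \emph{node} is an interval that has been split, written in the variable $u$. Nodes are dyadic subintervals of $[\log\amin,\log\amax]$. At most $64\Lambda$ of them are longer than $1/32$. Moreover, $\Lambda\lesssim\log(2\kappa/\epsilon)$ because $\kappa/\epsilon\ge\amax$. From now on we consider only nodes of length at most $1/32$.

The \emph{level} of a point $u$ is the least $\delta\in D$ with $\phi(u)\le\delta$. The level of a node is the larger of the levels of its endpoints. By Lemma \ref{split}, a node $[p,q]$ of length $\ell$ and level $\delta$ satisfies
\begin{equation}\label{drop}
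S(p)-S(q)\ge\frac{\delta}{4\ell}.
\end{equation}
Call this node \emph{regular} if $\eta(\delta)\ge\delta/(32\ell)$, and \emph{steep} otherwise.

\medskip\noindent\emph{Step 1: regular nodes.}
Let $[p_i,q_i]$, $1\le i\le M$, be the regular nodes of a given length $\ell$ and level $\delta$, from left to right. Clearly $M\le w(\delta)/\ell$. If $j+65\le M$, then $p_{j+32}-p_j$ and $p_{j+65}-q_{j+32}$ are both at least $32\ell$, and $32\ell\le1$. Applying (\ref{I2}), (\ref{drop}) and (\ref{I1}) in turn, we obtain
\[
H(p_{j+65})\le S(q_{j+32})+\frac{\delta}{16\ell}\le S(p_{j+32})-\frac{3\delta}{16\ell}\le H(p_j)-\frac{\delta}{8\ell}.
\]
Hence $M\le65(1+8\eta(\delta)\ell/\delta)$, which is at most $2600\,\eta(\delta)\ell/\delta$ by regularity. The possible lengths form a geometric sequence with ratio $2$. So the number of regular nodes of level $\delta$ is at most
\[
\sum_\ell\min\Big\{\frac{w(\delta)}{\ell},\ \frac{2600\,\eta(\delta)\ell}{\delta}\Big\}\lesssim\Theta(\delta).
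\]

\medskip\noindent\emph{Step 2: minimal steep nodes.}
By (\ref{drop}), each steep node has $S(p)\ge\delta/(8\ell)$ or $-S(q)\ge\delta/(8\ell)$. Replacing $\phi(u),S(u),H(u)$ by $\phi(-u),-S(-u),-H(-u)$ exchanges these cases and preserves (\ref{I1})--(\ref{drop}). It therefore suffices to count the family $\mathcal F$ of steep nodes of the first kind, of all levels together.

Let $J_i=[p_i,q_i]$, $1\le i\le M$, now denote the members of $\mathcal F$ that are minimal under inclusion, from left to right. Put $\ell_i:=|J_i|$ and $S_i:=S(p_i)$, and for $i<M$ put $t_i:=\min\{p_{i+1}-p_i,1\}$. Let $\delta_i$ be the level of the point $p_i$. It is at most the level of $J_i$, and $\eta$ is nondecreasing, so
\begin{equation}\label{steep}
S_i\ge\frac{\delta_i}{8\ell_i},\qquad S_i>4\eta(\delta_i).
\end{equation}
We prove that, for $i<M$,
\begin{equation}\label{three}
\delta_{i+1}\le\delta_i,\qquad t_iS_{i+1}\le4\theta_i\delta_i,\qquad S_i\ge\tfrac{17}{16}S_{i+1},
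\end{equation}
where $\theta_i:=1$ if $\delta_{i+1}=\delta_i$, and $\theta_i:=1+\Theta(\delta_i)^2$ otherwise.

If $\delta_{i+1}>\delta_i$, then $\phi(p_{i+1})>\phi(p_i)$. Then (\ref{I1}) gives $S_{i+1}\le H(p_i)\le\eta(\delta_{i+1})$, contrary to (\ref{steep}). This proves the first claim.

Next, (\ref{I1}) gives $t_iS_{i+1}\le2\delta_i+t_i\eta(\delta_i)$. If $\delta_{i+1}=\delta_i$, the last term is at most $t_iS_{i+1}/4$ by (\ref{steep}). Otherwise it is at most $\delta_i\Theta(\delta_i)^2$, because the first claim implies $t_i\le w(\delta_i)$. This proves the second claim.

For the third, let $\delta$ be the level of $J_i$ and put $Y:=\delta/\ell_i$. Then $\eta(\delta)\le Y/32$ and $\delta\le Y/32$. The points $p_i,q_i,p_{i+1}$ all lie in $\{\phi\le\delta\}$. Thus (\ref{I3}), which is trivial if $q_i=p_{i+1}$, and (\ref{I1}) give
\[
S_{i+1}\le S(q_i)+Y/16,\qquad S(q_i)\le Y/32+2Y .
\]
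In particular $S_{i+1}\le3Y$. By (\ref{drop}),
\[
S_i\ge S(q_i)+Y/4\ge S_{i+1}+3Y/16\ge\tfrac{17}{16}S_{i+1}.
\]
This proves (\ref{three}). Since $4\epsilon\le S_i\le2\kappa$, it follows that $M\lesssim\log(2\kappa/\epsilon)$.

\medskip\noindent\emph{Step 3: all steep nodes.}
The number of members of $\mathcal F$ is the integral of
\[
\chi(u):=\sum_{J\in\mathcal F,\ u\in J}\frac1{|J|}.
\]
Away from endpoints of nodes, $\chi(u)$ is at most twice its largest term. By minimality, each $J_i$ therefore contributes at most $2$ to the integral.

Every member of $\mathcal F$ contains a minimal one and has length at most $1$. If it contains a point $u$ between $J_i$ and $J_{i+1}$, then it contains $[p_i,u]$ or $[u,q_{i+1}]$. So the space between $J_i$ and $J_{i+1}$ contributes at most
\begin{equation}\label{gap}
2\log(1+t_i/\ell_i)+2\log(1+t_i/\ell_{i+1}).
\end{equation}
Likewise, the two outer regions contribute at most $2\log(1+1/\ell_1)+2\log(1+1/\ell_M)$. This is $\lesssim\log(2\kappa/\epsilon)$, since $1/\ell_i\le16\kappa/\epsilon$ by (\ref{steep}).

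From (\ref{steep}) and (\ref{three}) we get
\[
1+\frac{t_i}{\ell_i}\le33\,\theta_i\frac{S_i}{S_{i+1}},\qquad 1+\frac{t_i}{\ell_{i+1}}\le33\,\theta_i\frac{\delta_i}{\delta_{i+1}}.
\]
The sum of (\ref{gap}) over $i$ is thus
\[
\lesssim M+\log\frac{S_1}{S_M}+\log\frac{\delta_1}{\delta_M}+\sum_{i<M}\log\theta_i .
\]
The first three terms are $\lesssim\log(2\kappa/\epsilon)$. The nonincreasing sequence $(\delta_i)$ leaves each level at most once, and $\log(1+z^2)\le z$ for $z\ge0$. So the last term is at most $\sum_{\delta\in D}\Theta(\delta)$.

The proposition follows, because $N(\rho,\epsilon)$ exceeds the number of nodes by at most $2$.
\end{proof}

\subsection{Complexity for one regularization parameter}
\begin{thm}\label{main}
Under (\ref{as}) alone, Algorithm GM returns a global $\epsilon$-approximation solution of {\rm(P)}, and the following bounds hold.

{\rm(i)} For every $\rho>0$,
\[
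N(\rho,\epsilon)\lesssim\sqrt\Lambda\left(\sqrt{\frac{v(\rho)}{\epsilon}}+\log\frac{2\kappa}{\epsilon}\right).
\]

{\rm(ii)} For each $(A,b,L)$ and all but finitely many $\rho>0$, we have $N(\rho,\epsilon)=O(\log(1/\epsilon))$ as $\epsilon\to0$. The constant depends on $A,b,L,\rho$ and $\amax$.

{\rm(iii)} For every $\rho_0>0$ and $\sigma\in(0,1]$, if $\rho$ is uniformly distributed on $W=[\rho_0,(1+\sigma)\rho_0]$, then
\[
\mathbb E\,N(\rho,\epsilon)\lesssim\sqrt\Lambda\left(\frac1{\sqrt\sigma}\log\Big(1+\sqrt{\frac{\sigma\bar v}{\epsilon}}\Big)+\log\frac{2\bar\kappa}{\epsilon}\right).
\]
\end{thm}
\begin{proof}
The set $D$ has $\lesssim\log(2\kappa/\epsilon)$ elements, and $\sum_{\delta\in D}\delta^{-1/2}\lesssim\epsilon^{-1/2}$. Part (i) therefore follows from Proposition \ref{count} and (\ref{trivial}). Part (ii) follows from Propositions \ref{count} and \ref{generic}.

For (iii), note that every decision of the algorithm is a semialgebraic condition on $\rho$, so $N$ is measurable. Define $D$ with $\bar\kappa$ in place of $\kappa$, and put $z:=\sqrt{\sigma\bar v/\epsilon}$. Corollary \ref{average} and (\ref{trivial}) give
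\[
\mathbb E\,\Theta(\rho,2^j\epsilon)\lesssim\sqrt\Lambda\,\Big(1+\sigma^{-1/2}\min\{1,2^{-j/2}z\}\Big).
\]
The sum of $\min\{1,2^{-j/2}z\}$ over $j\ge0$ is $\lesssim z$ if $z\le1$, and $\lesssim1+\log z$ if $z>1$. In both cases it is $\lesssim\log(1+z)$. Now apply Proposition \ref{count}.
\end{proof}

Noise in the data has the same qualitative effect as a generic choice of $\rho$. The next statement covers, in particular, the Gaussian noise used in the experiments of \cite{XWY} when $\rho$ is fixed in advance.

\begin{cor}
Fix $L$ and $\rho$. For Lebesgue almost every $(A,b)$ satisfying (\ref{as}), we have $N(\rho,\epsilon)=O(\log(1/\epsilon))$ as $\epsilon\to0$.
\end{cor}
\begin{proof}
Call $(A,b)$ bad if it satisfies (\ref{as}) and $\sup_\delta\Theta(\rho,\delta)=\infty$ for some valid $\amax$. Replacing $\log g$ by $g$ in the definition of $w$ does not affect this condition. So the bad set is semialgebraic, and hence measurable. For $c>0$, the objective for $(cA,cb,\rho)$ is $c^2$ times the objective for $(A,b,\rho/c^2)$, and (\ref{as}) is unaffected by $c$. By Proposition \ref{generic}, each ray from the origin contains only finitely many bad points. Integration in polar coordinates shows that the bad set is null. Outside it, Proposition \ref{count} gives the claim.
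\end{proof}

\subsection{Complexity for all regularization parameters}
We now seek a finite list that contains an $\epsilon$-optimal point for every $\rho\in W=[\rho_0,2\rho_0]$. Longer ranges can be covered by repeated doubling. Let $x_\rho$ denote the output of Algorithm GM with tolerance $\epsilon/4$. To \emph{test} $\rho$ means to compute $x_\rho$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm GM-Path}
\begin{enumerate}
\item Input: $A,b,L,\rho_0$, a tolerance $\epsilon$ and an $\amax$ valid on $W$.
\item Test and accept both endpoints of $W$. Set $P:=\{W\}$.
\item While $P\neq\emptyset$, remove an interval $[\rho',\rho'']$ from $P$. If the affine function $t\mapsto f_t(x_{\rho'})-f_t(x_{\rho''})$ changes sign at some $\rho\in(\rho',\rho'')$, do the following.
\begin{enumerate}
\item Test $\rho$.
\item If $f_\rho(x_\rho)<f_\rho(x_{\rho'})-\epsilon/2$, accept $\rho$ and add $[\rho',\rho]$ and $[\rho,\rho'']$ to $P$.
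\end{enumerate}
\item Output the points $x_\rho$ for all accepted $\rho$.
\end{enumerate}
\end{minipage}}
\end{center}

This scheme tests $O(1/\sqrt\epsilon)$ parameters, so Theorem \ref{main}(i) alone would give $O(1/\epsilon)$ subproblems. Lemma \ref{cells} shows that few of the tests can be expensive.

\begin{thm}\label{path}
Under (\ref{as}), for every $\rho\in[\rho_0,2\rho_0]$ the output of Algorithm GM-Path contains a global $\epsilon$-approximation solution of {\rm(P)}. The total number of {\rm(TRS)} solved is
\[
\lesssim\sqrt\Lambda\left(1+\sqrt{\frac{\bar v}{\epsilon}}\right)\log\frac{2\bar\kappa}{\epsilon}.
\]
\end{thm}
\begin{proof}
Suppose Step 3(b) accepts $\rho$. Adding the acceptance condition to $f_{\rho'}(x_{\rho'})\le f_{\rho'}(x_\rho)+\epsilon/4$ gives
\begin{equation}\label{sep}
(\rho-\rho')\big(h(x_{\rho'})-h(x_\rho)\big)>\epsilon/4 .
\end{equation}
The same holds with $\rho''$ in place of $\rho'$, because $f_\rho(x_{\rho''})=f_\rho(x_{\rho'})$. Thus, once three parameters have been accepted, every two consecutive accepted parameters satisfy (\ref{sep}). Between two consecutive accepted parameters there is at most one other tested parameter.

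Let $J\subset W$ be an interval, and suppose the values $h(x_\rho)$ for tested $\rho\in J$ have oscillation at most $z$. Summing the square roots of (\ref{sep}) and using the Cauchy--Schwarz inequality, we find at most $2+2\sqrt{|J|z/\epsilon}$ accepted parameters in $J$. Hence
\begin{equation}\label{pack}
\#\{\text{tested }\rho\in J\}\le5+4\sqrt{|J|z/\epsilon}.
\end{equation}
Taking $J=W$ and $z=(\bar v+\epsilon/4)/\rho_0$ shows that the algorithm stops after $\lesssim1+\sqrt{\bar v/\epsilon}$ tests.

For correctness, recall that $f_t(x)-v(t)$ is convex in $t$. A point that is $\epsilon$-optimal at two parameters is therefore $\epsilon$-optimal between them. Consider an interval $[\rho',\rho'']$ that is removed and not split. If there is no sign change, one of $x_{\rho'},x_{\rho''}$ is at least as good as the other at both ends, and so is $\epsilon$-optimal throughout. If $\rho$ is tested and not accepted, both points are $\epsilon$-optimal at $\rho$. They then cover $[\rho',\rho]$ and $[\rho,\rho'']$, respectively.

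It remains to add up the bounds of Proposition \ref{count}. There are $\lesssim\log(2\bar\kappa/\epsilon)$ levels, so it suffices to prove that for each $\delta\ge\epsilon/4$,
\begin{equation}\label{goal}
\sum_{\rho\ \rm tested}\Theta(\rho,\delta)\lesssim\sqrt\Lambda\,\big(1+\sqrt{\bar v/\epsilon}\,\big).
\end{equation}
For $\delta>\bar v$ this follows from (\ref{trivial}) and the bound on the number of tests.

For $\delta\le\bar v$, take the cells of Lemma \ref{cells} with $\sigma=1$, and note that $x_\rho\in X(\rho,\delta)$. Cells with $|Z_i|=0$ contribute nothing. In any other cell, for $z=2^{-j}|Z_i|$ with $j\ge0$, consider the parameters that satisfy
\[
z/2<\min\{|Z_i|,\ 6\delta/d(\rho)\}\le z .
\]
They form at most two intervals, each of length at most $12\delta/z$. On them the values $h(x_\rho)$ have oscillation at most $z$. For $j=0$ this is the second claim in (\ref{incl}), and for $j\ge1$ it follows from the third. By (\ref{pack}) and $\delta\ge\epsilon/4$, the number of these parameters that are tested is $\lesssim\sqrt{\delta/\epsilon}$. By (\ref{thetacell}), each has $\Theta\le\sqrt{2\rho_0|B_i|z/\delta}$.

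Summing over $j$, we see that cell $i$ contributes $\lesssim\sqrt{\rho_0|B_i||Z_i|/\epsilon}$. By the Cauchy--Schwarz inequality and (\ref{sums}), all cells together contribute $\lesssim\sqrt{\Lambda\bar v/\epsilon}$. This proves (\ref{goal}).
\end{proof}

\section{A matching lower bound}
Let $\mathcal C$ be the class of instances with $k=n$, $A^Tb=0$, $\|A\|,\|b\|,\|L\|\le1$ and $L^TL\succeq I/160$. For $\rho\in[1,4]$ we may take $\amin=1$ and $\amax=161$ on this class, so $\Lambda$, $v$ and $\kappa$ are bounded by absolute constants.

A \emph{(TRS) algorithm} is given $n,\rho,\epsilon$ and learns about the instance only through queries. A query consists of any $\alpha\ge1$ and any regularization parameter $\rho'>0$. The answer is the value and a KKT pair of the corresponding (TRS). The algorithm may be adaptive and randomized. On every instance in $\mathcal C$ it must output an $\epsilon$-optimal point with probability at least $2/3$. With the search interval above, Algorithms GM and GM-Path use the data only through such queries, since $r$ and $h$ at $x(\alpha)$ may be included in the answer. The proof below allows this.

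\begin{thm}\label{lower}
Let $0<\sigma,\epsilon\le10^{-3}$ and $\rho_0:=1+\sigma$. There is an instance in $\mathcal C$ with $n=O(1/\sqrt\epsilon)$ on which, for every $\rho\in[\rho_0,(1+\sigma)\rho_0]$, every {\rm(TRS)} algorithm makes at least
\[
\frac1{100\sqrt\sigma}\log\Big(1+\sqrt{\frac\sigma\epsilon}\Big)-1
\]
queries in expectation. In particular, $\sigma=\epsilon$ gives the lower bound $\Omega(1/\sqrt\epsilon)$.
\end{thm}
\begin{proof}
Let $A$ be a diagonal matrix with a zero row appended, let $b$ be the last unit vector of $\R^{n+1}$, and let $L$ be diagonal. Put $\mu(\beta):=\min_i(A_{ii}^2+\beta L_{ii}^2)$. A query $(\alpha,\rho')$ with $\beta=\rho'\alpha$ has value
\[
1+(1-1/\alpha)(\mu(\beta)-1)
\]
and multiplier $\mu(\beta)/\alpha$. As the solution we return $\sqrt{\alpha-1}$ times the unit vector of the first minimizing index.

\medskip\noindent\emph{The base instance.}
Take a grid in $[1/4,2]$ that contains both endpoints and has mesh at most $\sqrt\epsilon$. For each grid point $\tau$ include a coordinate with
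\begin{equation}\label{coord}
A_{ii}^2=1-\frac{(1+\tau)^2-4\sigma}{10},\qquad L_{ii}^2=\frac{\tau^2}{10}.
\end{equation}
Then
\[
A_{ii}^2+\beta L_{ii}^2=1+\frac{4\sigma-1+\psi_\beta(\tau)}{10},\qquad\psi_\beta(\tau):=(\beta-1)\tau^2-2\tau .
\]
Add a last coordinate with $A_{nn}=L_{nn}=1$. It never attains $\mu(\beta)$.

Fix $\rho\in[1+\sigma,(1+\sigma)^2]$. For $\alpha\ge1$, the minimum of $\psi_{\rho\alpha}$ over $\R$ is attained at $\tau=1/(\rho\alpha-1)$ and equals $-\tau$. Since $1/\alpha=\rho\tau/(1+\tau)$, we obtain
\begin{equation}\label{env}
\G(\alpha)\ge\Gamma(\tau):=\frac1{10}\Big(9+4\sigma+(\rho-1)\tau-\frac{4\sigma\rho\tau}{1+\tau}\Big).
\end{equation}
On $[0,\infty)$ we have $0\le\Gamma''\le\sigma$. The minimizer $\tau^*$ of $\Gamma$ satisfies $(1+\tau^*)^2=4\sigma\rho/(\rho-1)\in[2,4.004]$. Hence $\tau^*\in[0.4,1.1]$.

\medskip\noindent\emph{The modified instances.}
For $t\in[0,1/2]$ put $\tau_t:=\tau^*+t$ and $\Delta_t:=2\sigma t^2+6\epsilon$. Instance $t$ is obtained by giving the last coordinate the values (\ref{coord}) with $\tau=\tau_t$, and then lowering $A_{nn}^2$ by $\Delta_t$. It belongs to $\mathcal C$.

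At the $\alpha$ corresponding to $\tau_t$ we have $1-1/\alpha>1/3$. So the optimal value of instance $t$ is at most
\[
\Gamma(\tau_t)-\Delta_t/3\le\Gamma(\tau^*)+\sigma t^2/2-\Delta_t/3\le\Gamma(\tau^*)-2\epsilon .
\]
Let $V_t$ be the set of $\beta$ at which the last coordinate attains $\mu(\beta)$ in instance $t$. A query with $\beta\notin V_t$ has the same answer as in the base instance. By (\ref{env}), every $\epsilon$-optimal point $x$ of instance $t$ therefore has $\rho g(x)\in V_t$.

We now locate $V_t$. Let $\pi(\beta)$ be the minimizer of $\psi_\beta$ on $[1/4,2]$. We claim that if $(\tau_t-\pi(\beta))^2\ge\epsilon$, then
\[
\psi_\beta(\tau_t)-\min_{\tau\in\rm grid}\psi_\beta(\tau)\ge\tfrac12\big((\tau_t-\pi(\beta))^2-\epsilon\big).
\]
For $\beta\in[3/2,5]$ this follows from $\psi_\beta(\tau)-\psi_\beta(\pi(\beta))=(\beta-1)(\tau-\pi(\beta))^2$. For $\beta<3/2$ we have $\pi(\beta)=2$, and $\psi_\beta(\tau_t)-\psi_\beta(2)$ is at least its value at $\beta=3/2$. For $\beta>5$ we have $\pi(\beta)=1/4$, and $\psi_\beta(\tau_t)-\psi_\beta(1/4)$ is at least its value at $\beta=5$. This proves the claim.

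For $\beta\in V_t$ the left-hand side is at most $10\Delta_t$. Hence every $\beta\in V_t$ satisfies
\[
|\pi(\beta)-\tau_t|\le\sqrt{\epsilon+20\Delta_t}\le R(t):=11\sqrt\epsilon+7\sqrt\sigma\,t .
\]

\medskip\noindent\emph{Counting the queries.}
Set $t_0:=0$ and $t_{j+1}:=t_j+3R(t_j)$. Then $R(t_{j+1})=(1+21\sqrt\sigma)R(t_j)<2R(t_j)$. So the sets $V_{t_j}$ with $t_j\le1/2$ are pairwise disjoint. Since
\[
t_j=\frac{11}7\sqrt{\frac\epsilon\sigma}\,\big((1+21\sqrt\sigma)^j-1\big),
\]
their number $K$ satisfies
\[
K\ge\frac{\log\big(1+\frac7{22}\sqrt{\sigma/\epsilon}\big)}{21\sqrt\sigma}\ge\frac{\log(1+\sqrt{\sigma/\epsilon})}{66\sqrt\sigma}.
\]
Treat the output $x$ as one more query, with $\beta=\rho g(x)$. On instance $t_j$, some query falls in $V_{t_j}$ with probability at least $2/3$. Up to the first such query, the run is the same as on the base instance. The same probability bound therefore holds on the base instance, for every $j$. The expected number of queries there, including the output, is at least $2K/3$.
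\end{proof}

For $\sigma\le1$ we have $\sigma^{-1/2}\log(1+\sqrt{\sigma/\epsilon})\ge\log(1+1/\sqrt\epsilon)$. So, on $\mathcal C$, Theorem \ref{lower} matches Theorem \ref{main}(i), and it matches Theorem \ref{main}(iii) in both $\sigma$ and $\epsilon$. A window with $\sigma\in[10^{-3},1]$ starting at $1+10^{-3}$ contains the window for $\sigma=10^{-3}$ as a fixed fraction, so the match extends to these $\sigma$. Since a list for all parameters solves the problem for each one, Theorem \ref{path} is optimal up to its logarithmic factor.

\section{Conclusions}
With branching at the geometric mean, the underestimation of \cite{XWY} solves every instance of (P) satisfying (\ref{as}) with $O(1/\sqrt\epsilon)$ trust region subproblems. The count is logarithmic for all but finitely many regularization parameters, for almost all data, and on average over the parameter. An entire interval of parameters costs only a logarithmic factor more than the worst single one. These bounds do not involve the dimension, which agrees with the small iteration counts observed in \cite{XWY}.

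Our proofs concern the geometric mean rather than the original branching rule. We have not optimized the constants or run numerical experiments. The lower bound applies to algorithms that see the data through (TRS), and it says nothing about the arithmetic cost of other methods. We do not know whether the factor $\sqrt\Lambda$, or the logarithm in Theorem \ref{path}, can be removed.

\begin{thebibliography}{99}
\bibitem{BCG} F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977 (2021).
\bibitem{BB} A. Beck, A. Ben-Tal, On the solution of the Tikhonov regularization of the total least squares problem, SIAM J. Optim. 17, 98--118 (2006).
\bibitem{Bi} D. Bienstock, A note on polynomial solvability of the CDT problem, SIAM J. Optim. 26, 488--498 (2016).
\bibitem{Bu} M.A. Burr, Continuous amortization and extensions: with applications to bisection-based root isolation, J. Symbolic Comput. 77, 78--126 (2016).
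\bibitem{CC} D. Cortild, C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282 (2026).
\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press (1998).
\bibitem{DIL} D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26, 513--534 (2016).
\bibitem{ES} M.J. Eisner, D.G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, J. ACM 23, 619--635 (1976).
\bibitem{Ga} D.M. Gay, Computing optimal locally constrained steps, SIAM J. Sci. Stat. Comput. 2, 186--197 (1981).
\bibitem{GMLS} J. Giesen, J.K. M\"uller, S. Laue, S. Swiercy, Approximating concavely parameterized optimization problems, Advances in Neural Information Processing Systems 25 (2012).
\bibitem{GHO} G.H. Golub, P.C. Hansen, D.P. O'Leary, Tikhonov regularization and total least squares, SIAM J. Matrix Anal. Appl. 21, 185--194 (1999).
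\bibitem{GV} G.H. Golub, C.F. Van Loan, An analysis of the total least squares problem, SIAM J. Numer. Anal. 17, 883--893 (1980).
\bibitem{LV} J. Lampe, H. Voss, Solving regularized total least squares problems based on eigenproblems, Taiwanese J. Math. 14, 885--909 (2010).
\bibitem{MS} J.J. Mor\'e, D.C. Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput. 4, 553--572 (1983).
\bibitem{NN} V.-B. Nguyen, T.N. Nguyen, Solving the Tikhonov regularization of the total least squares problem by matrix simultaneous diagonalization via congruence, arXiv:2610.22880 (2026).
\bibitem{Ro} G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48, 337--361 (1992).
\bibitem{ST} D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51, 385--463 (2004).
\bibitem{XWY} Y. Xia, L. Wang, M. Yang, A fast algorithm for globally solving Tikhonov regularized total least squares problem, arXiv:1810.11972 (2018).
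\bibitem{YXWP} M. Yang, Y. Xia, J. Wang, J. Peng, Efficiently solving total least squares with Tikhonov identical regularization, Comput. Optim. Appl. 70, 571--592 (2018).
\end{thebibliography}
\end{document}
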